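\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Compressed Decentralized Momentum Methods Beyond the Spectral Gap\\
for Nonconvex Optimization on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates of gossip-based optimization on directed networks are stated in terms of the
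spectral gap $1-\rho$ of the mixing matrix $W$, and the best ones are proportional to
$1/(1-\rho)$. We show that with momentum this quantity can be replaced by the inverse
$\tau$ of the smallest nonzero singular value of $I-W$, which is never larger and can
be quadratically smaller. We design a single-loop method that uses one sample and one
compressed message per agent and iteration. For any strongly connected network, any
compressor with contraction factor $1-\delta$, and arbitrarily heterogeneous smooth
nonconvex losses, its rate is $O(\sigma/\sqrt{nT})+\widetilde O(\tau/(\delta T))$.
This matches a lower bound up to logarithms, and up to a constant for exact gradients
and doubly stochastic weights. We also prove that the heavy-ball method DaSHCo of Liu
et al.\ already beats the spectral gap when one of its two consensus stepsizes is
twice the other. On the directed ring of $n$ agents, the coefficient of $1/T$ is
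$\Theta(n^2)$ for DaSHCo without momentum, $\Theta(n^{3/2})$ with momentum and this
stepsize ratio, and $\Theta(n)$ for the new method.
\end{abstract}

\section{Introduction}

We study $n\ge2$ agents on a directed graph that cooperate to solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad
f_i(x)=\EE_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)].
\end{equation}
Agent $i$ samples from $\mathcal D_i$ only and sends messages along its outgoing
links. The distributions may be unrelated, and gradients need not be bounded.

\begin{assumption}\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}

\subsection{Motivation and challenges}
Liu et al.~\cite{liu} asked whether a decentralized momentum method with compression
can have fast convergence, cheap communication and linear speedup together. Their
method DaSHCo combines heavy-ball momentum with gradient tracking. Unlike its close
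competitors, it allows a \emph{non-symmetric} mixing matrix, and it has separate
consensus stepsizes for models and gradients. It is faster in their experiments than
its momentum-free predecessor~\cite{yan}, but their bounds show no gain from momentum.

We ask how much momentum can gain on non-symmetric networks. Disagreement on such a
network rotates as well as decays. On a directed ring it travels around the ring in
$O(n)$ steps, but needs order $n^2$ steps to die out. The spectral gap measures only
the decay. An average over time cancels the rotation much sooner, and momentum is such
an average. The obstacle is resonance: nonconvex gradients and biased compression
errors both feed back into the iterates, and either can excite the rotating modes.

\subsection{Our contributions}
There are three contributions. They are expressed through two network parameters,
defined in Section~\ref{sec:alg}, that satisfy
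$\sqrt{\chi/2}\le\tau\le\chi\le1/(1-\rho)$.

First, we design DeNeMCo (Alg.~\ref{alg:new}), which applies \emph{negative} momentum
to the gossip direction. It has constant parameters, no inner loop and no large batch,
and it sends one compressed vector per iteration. With column-stochastic weights on
any strongly connected digraph, its rate is that of centralized SGD plus
$\widetilde O(\tau/(\delta T))$ (Theorem~\ref{thm:rate}). Linear speedup starts after
$\widetilde O(n\tau^2/\delta^2)$ iterations. The best earlier gossip bound that we know
for such networks is $\widetilde O(n/(1-\rho)^2)$, and it needs uncompressed messages
and inner loops~\cite{liang}. On the directed ring the improvement is from $n^5$ to
$n^3$.

Second, we show that heavy-ball momentum accelerates DaSHCo itself. With consensus
stepsizes in the ratio $2:1$, momentum lowers its network factor from $\chi/\delta$ to
$\sqrt{\tau\chi}/\delta$, for every contractive compressor
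(Theorem~\ref{thm:hb}).

Third, we prove lower bounds (Section~\ref{sec:lower}). Both factors for DaSHCo are
tight on the directed ring, so the acceleration is a true separation. No
zero-respecting algorithm has a better worst-case factor than $\tau/\delta$.

\begin{table}[t]\centering\small
\begin{tabular}{llcccl}\toprule
Methods & weights & CMP & CMR & network factor & directed ring\\\midrule
MoTEF \cite{motef} & symmetric & yes & 2 & $\delta^{-1}(1-\rho)^{-3}$ & not covered\\
MG-Push-DIGing \cite{liang} & column stochastic & no & inner loop &
 $\widetilde O((1-\rho)^{-1})$ & $\widetilde O(n^2)$\\
DaSHCo, $\beta=0$ (Thm.~\ref{thm:hb}) & doubly stochastic & yes & 2 & $\chi/\delta$ & $\Theta(n^2)$\\
DaSHCo (Thm.~\ref{thm:hb}) & doubly stochastic & yes & 2 & $\sqrt{\tau\chi}/\delta$ & $\Theta(n^{3/2})$\\
DeNeMCo (Thm.~\ref{thm:rate}) & doubly stochastic & yes & 1 & $\tau/\delta$ & $\Theta(n)$\\
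DeNeMCo (Thm.~\ref{thm:rate}) & column stochastic & yes & 1 & $\widetilde O(\tau/\delta)$ & \\
Lower bound (Thm.~\ref{thm:lb}) & doubly stochastic & yes & 1 & $\tau/\delta$ & $\Omega(n)$\\\bottomrule
\end{tabular}
\caption{The network factor is the coefficient of $L\Delta_0/T$ in the rate with exact
gradients. ``CMP'' indicates compression and ``CMR'' counts the vectors sent per
iteration. The last column takes $\delta=1$.}
\end{table}

\subsection{Notations}
All methods start at $x_i^0=0$. Put $\Delta=f(0)-f^*$,
$G_0^2=\frac1n\sum_i\|\nabla f_i(0)\|^2$ and $\Delta_0=\Delta+G_0^2/L$. With
$\bar x^t=\frac1n\sum_ix_i^t$, we measure stationarity and consensus by
\[
\cE_T=\frac1T\sum_{t=0}^{T-1}\EE\Big[\|\nabla f(\bar x^t)\|^2+
\frac{L^2}{n}\sum_{i=1}^n\|x_i^t-\bar x^t\|^2\Big].
\]
The symbols $\lesssim$ and $\asymp$ hide absolute constants only, $\widetilde O$ hides
logarithms, and $c_0>0$ is a sufficiently small absolute constant.

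\section{Related Work}

\subsection{Decentralized Methods with Compression or Momentum}
Choco-SGD~\cite{choco} compresses the difference between a model and its public
estimate. For symmetric $W$, Zhang et al.~\cite{cold} showed that the consensus
stepsize of this gossip scheme need not depend on the spectral gap. MoTEF~\cite{motef}
and CED-EF~\cite{ced} treat heterogeneous nonconvex problems, the latter with one
message per iteration. Momentum has been combined with gradient tracking~\cite{dsmt}
and exact diffusion~\cite{edm}. In these works a dependence better than $1/(1-\rho)$
arises only from Chebyshev acceleration~\cite{scaman}, which relies on a real spectrum.
Yang et al.~\cite{yang} recently extended that acceleration to compressed gossip with
symmetric $W$.

\subsection{Directed Networks and Nonreversible Averaging}
Liang et al.~\cite{liang,liang2} obtained rates of order $1/(1-\rho)$ for column- and
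row-stochastic networks, and showed that they are nearly optimal in the worst case for
a given $\rho$. Our bound recovers the column-stochastic rate up to logarithms and
improves on it when $\tau\ll1/(1-\rho)$. Compression over digraphs was studied
in~\cite{cpp} for strongly convex problems. Algorithms that know the graph can route
along trees~\cite{lu,tyurin}, whereas ours use only the given weights.

The parameter $\tau$ is Chatterjee's relaxation time of a nonreversible Markov
chain~\cite{chatterjee}. He proved that it governs the convergence of time averages
and compared it with the usual gaps. We have not seen it used in decentralized
optimization. Our design also borrows negative momentum for rotational
dynamics~\cite{gidel}, repeated integrators from dynamic average consensus~\cite{bai},
push-sum weights~\cite{kempe}, and classical predictive coding. The analysis is a
small-gain argument, a technique applied to gradient tracking in~\cite{diging}.

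\section{Decentralized Momentum Methods with Compressed Communication}\label{sec:alg}

The entry $W_{ij}$ weights the message from $j$ to $i$, so our $W$ is the transpose of
the one in~\cite{liu}.

\begin{assumption}\label{as:W}
$W$ is nonnegative and irreducible, its columns sum to one, and for $i\ne j$ we have
$W_{ij}>0$ only if $j$ can send to $i$.
\end{assumption}

On any strongly connected digraph, such weights can be set from the out-degrees. Let
$\pi>0$ satisfy $W\pi=\pi$ and $\sum_i\pi_i=1$. Define
\[
w_i=n\pi_i,\qquad \kappa=1/\min_iw_i,\qquad P_{ij}=W_{ij}w_j/w_i,\qquad A=I-P .
\]
If $W$ is doubly stochastic, then $w_i=\kappa=1$ and $P=W$. We use the norm
$\|v\|^2=\sum_i\pi_i\|v_i\|^2$ on families $v=(v_1,\dots,v_n)$ and call
$\cV=\{v:\sum_i\pi_iv_i=0\}$ the disagreement space. With suprema over
$0\neq v\in\cV$, set
\[
\tau=\sup\frac{\|v\|}{\|Av\|},\qquad
\chi=\sup\frac{\|v\|^2}{\langle v,Av\rangle},\qquad
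\rho=\sup\frac{\|Pv\|}{\|v\|}.
\]
We allow $\rho=1$. The \emph{directed ring} is given by $(Wv)_j=(v_j+v_{j+1})/2$ with
indices modulo $n$. It has $\tau=1/\sin(\pi/n)$ and $\chi=\tau^2$. The square directed
torus with weights $1/\sqrt2$ and $1-1/\sqrt2$ has $\chi\asymp n$ and
$\tau\asymp n^{2/3}$ \cite[Theorem 2.5]{chatterjee}.

\begin{assumption}\label{as:Q}
For some $\eta\in[0,1)$, each call of the compressor satisfies
$\EE\|\cQ[x]-x\|^2\le\eta^2\|x\|^2$, conditionally on its input and the past.
Simultaneous calls may be correlated. We write $\delta=1-\eta$.
\end{assumption}

\subsection{Compressed Decentralized Negative-Momentum Method}
Fix an integer $k\ge1$ and numbers $0<\nu<\mu<1$. For a sequence $(p^t)_{t\ge0}$,
define the filtered sequence $\Phi p=p_k$ by
\begin{equation}\label{eq:Phi}
p_0^t=p^t-(\mu-\nu)\sum_{l<t}(1-\mu)^{t-1-l}p^l,\qquad
p_j^t=p_{j-1}^t+\nu\sum_{l<t}p_{j-1}^l\quad(1\le j\le k).
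\end{equation}
Each sum is a single running buffer, and $(\Phi p-p)^t$ depends only on
$p^0,\dots,p^{t-1}$. The first stage subtracts a moving average of the past. This
negative momentum damps the rotating modes. The other stages integrate, and they
remove the effect of heterogeneity without a second message.

\begin{algorithm}[h]
\caption{\textbf{De}centralized \textbf{Ne}gative-\textbf{M}omentum Method with
\textbf{Co}mpression (DeNeMCo)}\label{alg:new}
\DontPrintSemicolon
\textbf{Input:} $\alpha,\mu,k,T$ and weights $\hat w_i$. Set $\gamma=\delta/32$,
$\nu=\mu/(16(k+1))$, $b=\nu/4$, and all variables to $0$.\;
\For{$t=0,\dots,T-1$, at all agents $i$ in parallel}{
let $x_i^t=v_i^t/\hat w_i$ and $m_{i,0}^t=g_i^t=\nabla F_i(x_i^t,\xi_i^t)$\;
let $m_{i,j}^t=(1-b)m_{i,j}^{t-1}+b\,m_{i,j-1}^t$ for $j=1,\dots,k$\;
send $q_i^t=\cQ[v_i^t-\underline v_i^{t-1}-(\Phi q_i-q_i)^t]$ and set
 $\underline v_i^t=\underline v_i^{t-1}+(\Phi q_i)^t$\;
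let $r_i^t=\underline v_i^t-\sum_jW_{ij}\underline v_j^t$ and
 $v_i^{t+1}=v_i^t-\alpha m_{i,k}^t-\gamma(\Phi r_i)^t$\;}
\end{algorithm}

By linearity, agent $i$ recovers $\sum_jW_{ij}\underline v_j$ from the sequence
$\sum_jW_{ij}q_j$, so it stores $O(k)$ vectors. For doubly stochastic $W$ we take
$\hat w_i=1$. In general we require
\begin{equation}\label{eq:w}
|w_i/\hat w_i-1|\le1/T\quad\text{for all }i.
\end{equation}
Lemma~\ref{lem:w} computes such weights once, in $O(\tau\log(n\kappa T))$ rounds that
carry one real number per agent.

\subsection{Compressed Decentralized Heavy-ball Method}
For doubly stochastic $W$, DaSHCo \cite[Alg.~2]{liu} is the following iteration. Here
$X^t=(x_i^t)_i$, $g^t=(\nabla F_i(x_i^t,\xi_i^t))_i$, the compressor acts agent by
agent, and all variables start at zero:
\begin{equation}\label{eq:dashco}
\begin{aligned}
G^{t-\frac12}&=G^{t-1}+g^t-g^{t-1},&
\underline G^t&=\underline G^{t-1}+\cQ[G^{t-\frac12}-\underline G^{t-1}],\\
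G^t&=G^{t-\frac12}-\gamma_gA\underline G^t,&
m^t&=\beta m^{t-1}+(1-\beta)G^t,\\
X^{t+\frac12}&=X^t-\alpha m^t,&
\underline X^{t+1}&=\underline X^t+\cQ[X^{t+\frac12}-\underline X^t],\\
X^{t+1}&=X^{t+\frac12}-\gamma_xA\underline X^{t+1}.
\end{aligned}
\end{equation}
We change only the tuning. If $\gamma_x=\gamma_g$, the two gossip recursions resonate
at the same frequencies and their amplifications multiply. The choice
$\gamma_x=2\gamma_g$ separates these frequencies, and momentum then attenuates each.

\section{Convergence Analysis}

This section states the upper bounds. Their proofs are in
Appendices~\ref{app:tools}--\ref{app:hb}.

\begin{assumption}\label{as:g}
Given the past, the errors $\omega_i^t=g_i^t-\nabla f_i(x_i^t)$ are independent across
agents, have mean zero, and satisfy $\EE\|\omega_i^t\|^2\le\sigma^2$.
\end{assumption}

\subsection{Convergence Results of the Negative-Momentum Method}

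\begin{theorem}\label{thm:new}
Let Assumptions~\ref{as:f}--\ref{as:g} and \eqref{eq:w} hold. If $2^k\ge\kappa$,
$0<\mu\le\delta/(256\tau)$ and $0<\alpha\le c_0\mu/(k^2L)$, then Alg.~\ref{alg:new}
satisfies
\[
\cE_T\lesssim\frac{\Delta_0}{\alpha T}+\frac{\alpha L\sigma^2}{n}
+\frac{\kappa^2}{4^k}\cdot\frac{k\alpha^2L^2\sigma^2}{\mu}.
\]
\end{theorem}

Choosing the parameters gives our main result.

\begin{theorem}\label{thm:rate}
In Theorem~\ref{thm:new}, take $\mu=\delta/(256\tau)$ and
$\alpha=\min\{c_0\mu/(k^2L),\sqrt{n\Delta_0/(L\sigma^2T)}\}$.
\begin{enumerate}
\item[(i)] If $k=\lceil\log_2(\kappa\sqrt n)\rceil$, then
\[
\cE_T\lesssim\sqrt{\frac{L\Delta_0\sigma^2}{nT}}
+\frac{\tau\log^2(n\kappa)}{\delta}\cdot\frac{L\Delta_0}{T}.
\]
\item[(ii)] If $W$ is doubly stochastic, $\sigma=0$ and $k=1$, then
$\cE_T\lesssim\tau L\Delta_0/(\delta T)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Linear speedup and topology independence]\label{rem:ls}
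Let $W$ be doubly stochastic and $\sigma>0$. Take $k=\lceil\frac12\log_2n\rceil$,
$\alpha=\sqrt{n\Delta_0/(L\sigma^2T)}$ and $\mu=k^2\alpha L/c_0$. None of the
parameters depends on $W$. Theorem~\ref{thm:new} gives
$\cE_T\lesssim\sqrt{L\Delta_0\sigma^2/(nT)}$ as soon as $\mu\le\delta/(256\tau)$,
that is, once $T$ exceeds a constant times
\[
\frac{n\tau^2\log^4n}{\delta^2}\cdot\frac{L\Delta_0}{\sigma^2}.
\]
\end{remark}

\subsection{Convergence Results of the Heavy-ball Method}

\begin{theorem}\label{thm:hb}
Let Assumptions~\ref{as:f}--\ref{as:g} hold with $W$ doubly stochastic. Run
\eqref{eq:dashco} with $\gamma_g=\delta/32$, $\gamma_x=2\gamma_g$ and $\beta=1-b$,
where $b\in(0,1]$. Put
\[
\Lambda=\frac1b+\frac\tau\delta+\frac\chi\delta\min\Big\{1,\frac{b\tau}{\delta}\Big\}.
\]
If $0<\alpha\le c_0/(L\Lambda)$, then
\[
\cE_T\lesssim\frac{\Delta_0}{\alpha T}+\frac{\alpha L\sigma^2}{n}
+\frac{(\alpha L\Lambda\sigma)^2}{\delta^2}.
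\]
In particular, $\Lambda\asymp\chi/\delta$ for $\beta=0$, and
$\Lambda\asymp\sqrt{\tau\chi}/\delta$ for $b=\delta/(2\sqrt{\tau\chi})$.
\end{theorem}

\begin{remark}[Comparison with the earlier analysis]
With $\alpha\propto\sqrt{n/T}$ the last term is $O(1/T)$, so linear speedup holds for
large $T$. The analysis in~\cite{liu} assumes $\gamma_x\le(1-\hat\rho^2)/(60\eta)$,
where $\hat\rho$ is the norm of $I-\gamma_xA$ on $\cV$. Since
$\hat\rho\ge1-\gamma_x/\chi$, that condition forces $\eta\le1/(30\chi)$.
Theorem~\ref{thm:hb} covers every $\eta<1$, with consensus stepsizes that do not depend
on the network.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lb}. Fix $L$ and the parameters of
DaSHCo, and let $\sigma=\eta=0$. Let $\cC\in(0,\infty]$ be the least number such that
$\cE_T\le\cC L\Delta_0/T$ for all $T$ and all problems satisfying
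Assumption~\ref{as:f}.

\begin{theorem}\label{thm:sep}
Consider the directed ring with $n\ge8$, any $\alpha>0$ and any
$\gamma_x,\gamma_g\in(0,1]$.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $\cC\gtrsim n^2$.
\item[(ii)] If $\gamma_x=2\gamma_g$, then $\cC\gtrsim n^{3/2}$ for every $\beta\in[0,1)$.
\end{enumerate}
Both orders are attained in Theorem~\ref{thm:hb}.
\end{theorem}

Next, allow any algorithm that sends one compressed vector per link and iteration. It
is \emph{zero-respecting}~\cite{carmon,lu} if each vector that an agent queries,
compresses or outputs is supported on coordinates that were nonzero in one of its
earlier gradients or received messages.

\begin{theorem}\label{thm:lb}
Let $\ell$ be a multiple of $4$ that divides $n$, let $\eta\in[0,1)$, and let $D>0$.
There are a doubly stochastic $W$ with $\tau=1/\sin(\pi/\ell)$ and a compressor
satisfying Assumption~\ref{as:Q} with the following property. For each
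$T\ge\tau/\delta$ there is a problem with $\Delta_0\le D$ and $\sigma=0$ on which every
zero-respecting algorithm has $\cE_T\gtrsim\tau LD/(\delta T)$. For $\ell=n$, the
network is the directed ring.
\end{theorem}

The stochastic term in Theorem~\ref{thm:rate} is necessary even with a central
server~\cite{arjevani,lu}. Hence, over networks with a given $\tau$,
Theorem~\ref{thm:rate}(ii) is optimal up to a constant, while
Theorem~\ref{thm:rate}(i) and the threshold in Remark~\ref{rem:ls} are optimal up to
logarithms. Particular networks, such as symmetric ones, admit faster specialized
methods. For averaging rules that are safe on all networks, however, $\tau$ is the
cost on \emph{each} network.

\begin{proposition}\label{prop:each}
Let $p$ be a real polynomial of degree $m$ with $p(1)=1$, and suppose that
$\|p(W')\|_2\le1$ for every doubly stochastic $W'$. Then, for every $W$ satisfying
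Assumption~\ref{as:W}, the norm of $p(P)$ on $\cV$ is at least $1-m/\tau$.
\end{proposition}

\section{Conclusion}
Momentum gives a polynomial speedup for compressed nonconvex optimization on directed
networks. Heavy-ball momentum with unequal consensus stepsizes reaches
$\sqrt{\tau\chi}/\delta$, and negative momentum reaches the optimal $\tau/\delta$ with
one message per iteration. The results are theoretical and assume exact arithmetic.
We have not studied rounding errors in the integrators of \eqref{eq:Phi}. The best
power of the logarithm in Theorem~\ref{thm:rate}(i) remains open, as does the best
ratio $\gamma_x/\gamma_g$ for DaSHCo.

\appendix

\section{Lemmas Shared by Both Methods}\label{app:tools}

We identify a sequence $(U^t)_{t\ge0}$ with the formal series $\sum_tU^tz^t$. Thus $z$
is a delay and $s:=1-z$ is a difference. Put
\[
\tn{U}^2=\frac1T\sum_{t<T}\EE\|U^t\|^2 .
\]
A subscript $n$ means that the weights $\pi_i$ are replaced by $1/n$. All such norms
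below are finite, by induction on $t$. We write $U_\perp$ for the orthogonal projection
onto $\cV$ and $\bar U=U-U_\perp$. The operator $A$ annihilates $\bar U$ and maps into
$\cV$. Operator norms are taken on the complexification of $\cV$. For gradients,
$\bar g$ always denotes $\frac1n\sum_ig_i$.

If $\mathcal T(z)$ is analytic on the closed unit disk, then Parseval's identity,
applied to $U$ truncated at time $T$, gives
\begin{equation}\label{eq:parseval}
\tn{\mathcal TU}\le\|\mathcal T\|_\infty\tn U,\qquad
\|\mathcal T\|_\infty:=\sup_{|z|=1}\|\mathcal T(z)\|.
\end{equation}
For $b,\lambda\in(0,1]$, the momentum filter is $M=b/(s+bz)$ and the high-pass filter
is $H_\lambda=s/(s+\lambda z)$. On the unit circle,
$|s+\lambda z|^2=\lambda^2+(1-\lambda)|s|^2\ge(1-\lambda/2)^2|s|^2$. With the maximum
principle, we obtain for $|z|\le1$
\begin{equation}\label{eq:H}
|s+\lambda z|\ge\lambda,\qquad|M|\le1,\qquad|H_\lambda|\le1+\lambda.
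\end{equation}

The first lemma bounds the resolvent of the gossip step. Its last inequality does not
involve the network, which is why the consensus stepsizes need not either.

\begin{lemma}\label{lem:res}
We have $\frac12\le\tau\le\chi\le\min\{2\tau^2,1/(1-\rho)\}$. For
$0<\gamma\le\frac12$ and $|z|\le1$, the inverse $R=(s+z\gamma A)^{-1}$ exists on $\cV$,
and
\[
\|R\|\le2\chi/\gamma,\qquad\|\gamma AR\|^2\le4\gamma\|R\|\le8\chi,\qquad
\|s\gamma AR\|\le8\gamma .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\|P\|\le1$. Hence $\|A\|\le2$ and
$\|Av\|^2\le2\re\langle v,Av\rangle$. Also
$(1-\rho)\|v\|^2\le\re\langle v,Av\rangle\le\|v\|\|Av\|$, and $\tau<\infty$ by
irreducibility. This proves the first claim (compare
\cite[Theorem 1.3]{chatterjee}).

Let $v\in\cV$, $B=I-\gamma A$ and $u=(s+z\gamma A)v=v-zBv$. Expanding $\|Bv\|^2$ gives
\[
\gamma\re\langle v,Av\rangle\le\|v\|^2-\|Bv\|^2\le2\|v\|(\|v\|-\|Bv\|)\le2\|v\|\|u\|.
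\]
Therefore $\|v\|\le2\chi\|u\|/\gamma$ and $\|\gamma Av\|^2\le4\gamma\|u\|\|v\|$. For
the last bound, use $|s|\|v\|\le\|u\|+\|\gamma Av\|$. If $\|\gamma Av\|\le\|u\|$, then
$|s|\|\gamma Av\|\le2\gamma|s|\|v\|\le4\gamma\|u\|$. Otherwise,
$|s|\|\gamma Av\|^2\le4\gamma\|u\||s|\|v\|\le8\gamma\|u\|\|\gamma Av\|$.
\end{proof}

The next lemma controls the compression error $E$ in any of our gossip recursions.

\begin{lemma}\label{lem:comp}
Let $\Psi$ be a scalar function, analytic on the closed disk, with $\Psi(0)=1$ and
$\Psi(1)=0$. Suppose that $R=(\Psi+z\gamma A)^{-1}$ exists on $\cV$ for $|z|\le1$, and
that $\|1-\Psi\|_\infty+\|\Psi\gamma AR\|_\infty\le1+\delta/2$. Suppose also that
\begin{equation}\label{eq:loop}
(\Psi+z\gamma A)Y=U-z\gamma AE,\qquad
\EE\|E^t\|^2\le\eta^2\,\EE\|(\Psi Y-(1-\Psi)E)^t\|^2 .
\end{equation}
Then, with $S=\tn{\bar U}+\tn{\Psi RU_\perp}$, we have $\tn E\le2S/\delta$ and
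$\tn{\Psi Y}\le2S$.
\end{lemma}

\begin{proof}
The first relation gives $\Psi Y=\bar U+\Psi RU_\perp-z\Psi\gamma ARE_\perp$. The
second then gives
\[
\tn E\le S+\eta(1+\delta/2)\tn E\le S+(1-\delta/2)\tn E.
\]
Since $\|1-\Psi\|_\infty\ge1$, we have $\|\Psi\gamma AR\|_\infty\le\delta/2$, and the
bound on $\Psi Y$ follows.
\end{proof}

Both methods have a center $c^t\in\RR^d$ that satisfies
\begin{equation}\label{eq:center}
c^0=0,\qquad c^{t+1}=c^t-\alpha(M^k\bar g)^t,
\end{equation}
where $k=1$ for DaSHCo. Define
\[
h^t=\frac1n\sum_i\nabla f_i(x_i^t),\qquad
e^t=\Big(\frac1n\sum_i\|x_i^t-c^t\|^2\Big)^{1/2},\qquad a=\alpha\tn{M^k\bar g}.
\]
The terms of $\bar g-h$ are martingale differences of variance at most $\sigma^2/n$,
and the squared coefficients of $M$ sum to at most $b$. Thus
\begin{equation}\label{eq:a}
\tn{sc}\le a\le\alpha\big(\tn h+\sigma\sqrt{b/n}\big).
\end{equation}
The local gradients may be large, but their high-pass parts are not.

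\begin{lemma}\label{lem:grad}
Let $J_\lambda=2L\tn e+La/\lambda+G_0/\sqrt{\lambda T}$. Then
\[
\tn{H_\lambda g}_n\le J_\lambda+2\sigma,\qquad
\tn{MH_\lambda g}_n\le J_\lambda+2\sigma\sqrt b.
\]
\end{lemma}

\begin{proof}
Write $g_i^t=\nabla f_i(c^t)+[\nabla f_i(x_i^t)-\nabla f_i(c^t)]+\omega_i^t$. By
\eqref{eq:H}, the middle part contributes at most $2L\tn e$, and the noise contributes
at most $2\sigma$ and $2\sigma\sqrt b$, respectively. Applying $s$ to the first part
gives an impulse of size $G_0$ at $t=0$, plus a sequence of norm at most $La$. It
remains to apply $1/(s+\lambda z)$. Its coefficients $(1-\lambda)^t$ have sum, and sum
of squares, at most $1/\lambda$.
\end{proof}

The last lemma reduces convergence to a bound on the consensus error.

\begin{lemma}\label{lem:descent}
Suppose that \eqref{eq:center} holds, $\alpha Lk/b\le\frac18$, and
$L\tn e\le\frac14\tn h+\varepsilon$. Then
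$\cE_T\lesssim\Delta/(\alpha T)+\alpha L\sigma^2/n+\varepsilon^2$.
\end{lemma}

\begin{proof}
Let $y^0=0$ and $y^{t+1}=y^t-\alpha\bar g^t$, so that
$c-y=\alpha z\frac{1-M^k}{s}\bar g$. The coefficients of $M^k$ form a probability
distribution with mean $k(1-b)/b$. The coefficients of $(1-M^k)/s$ are its tail
probabilities, so they lie in $[0,1]$ and sum to at most $k/b$. Treating $h$ and the
noise separately, we get
\[
\tn{\nabla f(y)-h}\le L\tn{c-y}+L\tn e
\le\tfrac38\tn h+\sqrt{\alpha L\sigma^2/n}+\varepsilon .
\]
Smoothness gives
\[
\EE f(y^{t+1})\le\EE f(y^t)-\alpha\EE\langle\nabla f(y^t),h^t\rangle
+\tfrac12L\alpha^2(\EE\|h^t\|^2+\sigma^2/n).
\]
Use $-2\langle u,h\rangle\le\|u-h\|^2-\|h\|^2$ and sum over $t$ to obtain
\[
\tfrac78\tn h^2\le\frac{2\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\tn{\nabla f(y)-h}^2
\le\frac{2\Delta}{\alpha T}+\frac{4\alpha L\sigma^2}{n}+\tfrac{27}{64}\tn h^2+3\varepsilon^2 .
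\]
This bounds $\tn h$. Finally, $\frac1n\sum_i\|x_i^t-\bar x^t\|^2\le(e^t)^2$, and so
$\cE_T\le2\tn h^2+3L^2\tn e^2$.
\end{proof}

\section{Convergence Rate Results of Algorithm~\ref{alg:new}}\label{app:new}

By \eqref{eq:Phi}, $\Phi=(s+\nu z)^{k+1}/(s^k(s+\mu z))$. Define
\[
\Psi=s/\Phi=(s+\mu z)H_\nu^{k+1}.
\]
The condition on $\mu$ reads $\mu\le\gamma/(8\tau)$, and it implies $\mu\le\gamma/4$.
The following lemma is the key step. Low frequencies are controlled by the singular
values of $A$ and all others by the negative momentum, so $\chi$ does not appear.

\begin{lemma}\label{lem:key}
For $|z|\le1$, the inverse $R=(\Psi+z\gamma A)^{-1}$ exists on $\cV$, and
\[
\|R\|\lesssim1/\mu,\qquad\|\gamma AR\|+\|\Psi R\|\lesssim\sqrt{\gamma/\mu},\qquad
\|\Psi\gamma AR\|\le14\gamma,\qquad|1-\Psi|\le1+\gamma .
\]
\end{lemma}

\begin{proof}
Put $\Psi_0=s+\mu z$. By \eqref{eq:H}, $|H_\nu|^j\le2$ for $j\le k+1$. Since
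$\Psi R=I-z\gamma AR$, the bound on $\Psi R$ follows from the one on $\gamma AR$.

\emph{Case $|s|\le\mu$.} Here $|\Psi|\le4\mu\le\gamma/(2\tau)$ and $|z|\ge\frac34$. Thus
\[
\|(\Psi+z\gamma A)v\|\ge\frac{\gamma}{4\tau}\|v\|\ge2\mu\|v\|\quad\text{for }v\in\cV.
\]
It follows that $\|R\|\le1/(2\mu)$ and $\|\Psi R\|\le2$, and hence
$\|\gamma AR\|\le4$ and $\|\Psi\gamma AR\|\le16\mu\le4\gamma$. Also
$|1-\Psi|\le1+4\mu\le1+\gamma$.

\emph{Case $|s|\ge\mu$.} Here $|\Psi_0|\le2|s|$. Since $s(1-H_\nu)=\nu zH_\nu$,
\[
|\Psi-\Psi_0|=|\Psi_0||1-H_\nu^{k+1}|\le2\nu\sum_{j=1}^{k+1}|H_\nu|^j\le4(k+1)\nu=\mu/4 .
\]
As $1-\Psi_0=(1-\mu)z$, we get $|1-\Psi|\le1$ and $|\Psi|\le\frac54|\Psi_0|$.
Put $z'=(1-\mu)z$ and $\gamma'=\gamma/(1-\mu)\le\frac12$. Then
$\Psi_0+z\gamma A=I-z'(I-\gamma'A)$, whose inverse $R_0$ has norm at most $1/\mu$.
Lemma~\ref{lem:res}, applied at $(z',\gamma')$, gives
\[
\|\gamma AR_0\|^2\le4\gamma/\mu,\qquad\|\Psi_0\gamma AR_0\|\le8\gamma.
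\]
Finally, $R=R_0(I+(\Psi-\Psi_0)R_0)^{-1}$, and the second factor has norm at most
$\frac43$. All the bounds follow, because $\frac54\cdot\frac43\cdot8\le14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:new}]
Put $Y_i=v_i/w_i$, $E_i=(\underline v_i-v_i)/w_i$ and $\tilde g_i=g_i/w_i$. The columns
of $W$ sum to one, so $\sum_ir_i^t=0$. Hence
$c=\frac1n\sum_iv_i=\sum_i\pi_iY_i$ satisfies \eqref{eq:center}.

We have $r_i/w_i=(A(Y+E))_i$. The update of $v$ therefore reads
$sY=-\alpha zM^k\tilde g-z\gamma\Phi A(Y+E)$. Dividing by $\Phi$ gives the first
relation in \eqref{eq:loop}, with
\[
U=-\alpha z\frac\Psi sM^k\tilde g
=-\alpha z\,\frac{s+\mu z}{s+\nu z}\,(MH_\nu)^{k}\tilde g .
\]
The message is $q_i=\Psi\underline v_i$, and the input of the compressor is
\[
v_i-\underline v_i+q_i=w_i(\Psi Y_i-(1-\Psi)E_i).
\]
The message minus the input equals $w_iE_i$, so Assumption~\ref{as:Q} gives the second
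relation in \eqref{eq:loop}.

Since $15\gamma\le\delta/2$, Lemmas~\ref{lem:comp} and~\ref{lem:key} give
$\tn E\lesssim\delta^{-1}\sqrt{\gamma/\mu}\,\tn U$. Therefore
\[
\tn{Y_\perp}=\tn{RU_\perp-z\gamma ARE_\perp}\lesssim\tn U/\mu .
\]
By \eqref{eq:H}, we have $|(s+\mu z)/(s+\nu z)|\le\mu/\nu$ and
$|MH_\nu|=b|H_b|/|s+\nu z|\le\frac12$. Moreover, $\pi_i/w_i^2\le\kappa/n$ and
$1/n\le\kappa\pi_i$. Consequently,
\[
\tn{Y_\perp}_n\lesssim\frac{\theta\alpha}{\nu}\tn{MH_\nu g}_n,\qquad
\theta:=\kappa2^{-k}\le1 .
\]
By \eqref{eq:w}, $\|x_i^t-c^t\|\le2\|Y_i^t-c^t\|+\|c^t\|/T$. Also
$\tn c\le T\tn{sc}\le Ta$. With Lemma~\ref{lem:grad}, we obtain
\[
L\tn e\lesssim La+\frac{\theta\alpha L}{\nu}
\Big(L\tn e+\frac{La}{\nu}+\frac{G_0}{\sqrt{\nu T}}+\sigma\sqrt b\Big).
\]
Now $\alpha L/\nu\le\alpha Lk/b\le128c_0$. For small $c_0$ we can absorb the term
$L\tn e$ on the right. Inserting \eqref{eq:a} then gives
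$L\tn e\le\frac14\tn h+\varepsilon$, where
\[
\varepsilon^2\lesssim\frac{\alpha^2L^2}{\nu^2}
\Big(\frac{b\sigma^2}{n}+\theta^2b\sigma^2+\frac{G_0^2}{\nu T}\Big)
\lesssim\frac{\alpha L\sigma^2}{n}+\theta^2\frac{k\alpha^2L^2\sigma^2}{\mu}
+\frac{G_0^2}{\alpha LT}.
\]
Lemma~\ref{lem:descent} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In case (i), $\kappa^24^{-k}\le1/n$ and $k\alpha L/\mu\le1$, so the third term in
Theorem~\ref{thm:new} is at most the second. In case (ii), both terms vanish.
Substituting $\alpha$ gives the claims.
\end{proof}

It remains to compute the weights. Upper bounds on $\tau$ and $\kappa$ suffice for
this, as they do in Theorem~\ref{thm:new}.

\begin{lemma}\label{lem:w}
Let $m\ge4\tau$ and $j\ge\log_2(2T\kappa\sqrt n)$ be integers, and let
$p(W)=\frac1m\sum_{l<m}W^l$. Then $\hat w=p(W)^j\mathbf 1$ satisfies \eqref{eq:w}.
\end{lemma}

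\begin{proof}
On $\cV$, the operator $p(P)=(I-P^m)A^{-1}/m$ has norm at most $2\tau/m\le\frac12$, as
in \cite[Lemma 3.1]{chatterjee}. We have $(\hat w_i/w_i)_i=p(P)^j(1/w_i)_i$. The vector
$(1/w_i)_i$ has $\pi$-mean one and norm at most $\sqrt\kappa$. Hence
\[
|\hat w_i/w_i-1|\le2^{-j}\sqrt{\kappa/\pi_i}\le2^{-j}\kappa\sqrt n\le1/(2T),
\]
which implies \eqref{eq:w}.
\end{proof}

\section{Convergence Rate Results of DaSHCo}\label{app:hb}

Here $\pi$ is uniform. Put $\gamma=\gamma_g$ and $\lambda=\gamma/\tau$. Let $R_g,R_x$ be
the resolvents of Lemma~\ref{lem:res} for $\gamma$ and $2\gamma$, and let
$B_g=I-\gamma A$ and $B_x=I-2\gamma A$.

Both halves of \eqref{eq:dashco} satisfy \eqref{eq:loop} with $\Psi=s$. For the
tracker, take
\[
Y_g^t=G^{t-\frac12},\qquad E_g^t=\underline G^t-Y_g^t,\qquad U=sg.
\]
For the model, take
\[
Y_x^t=X^{t+\frac12},\qquad E_x^t=\underline X^{t+1}-Y_x^t,\qquad U=-\alpha MG.
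\]
Lemma~\ref{lem:comp} applies because $8\gamma_x=\delta/2$. The mean of $G$ is $\bar g$,
so $c=\bar x$ satisfies \eqref{eq:center} with $k=1$, and $\tn e=\tn{X_\perp}$. From
$G=B_gY_g-\gamma AE_g$, $X=z(B_xY_x-2\gamma AE_x)$ and $R=I+zBR$, we obtain
\begin{equation}\label{eq:GX}
G_\perp=B_gR_gsg_\perp-\gamma AR_gE_{g\perp},\qquad
X_\perp=-z\big(\alpha B_xMR_xG_\perp+2\gamma AR_xE_{x\perp}\big).
\end{equation}
Let $V=H_\lambda g$, so that $sg=(s+\lambda z)V$. Put $N=\tn V+\tn{E_g}$.

\begin{lemma}\label{lem:detune}
We have $\tn{MR_xG_\perp}+(\sqrt\chi/\delta)\tn{MsR_xG_\perp}\lesssim\Lambda N$.
\end{lemma}

\begin{proof}
Because the two stepsizes differ, products of resolvents split into sums:
\[
sR_xR_g=2R_x-R_g,\qquad z\gamma AR_xR_g=R_g-R_x .
\]
By \eqref{eq:GX},
\[
R_xG_\perp=B_g\big[2R_x-R_g+(\tau A)^{-1}(R_g-R_x)\big]V_\perp-z^{-1}(R_g-R_x)E_{g\perp}.
\]
Here $B_g$ and $(\tau A)^{-1}$ have norm at most one, and $z^{-1}(R_g-R_x)$ is analytic.
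By \eqref{eq:parseval}, it suffices to prove
\[
|M|\big(\|R\|+(\sqrt\chi/\delta)\|sR\|\big)\lesssim\Lambda
\quad\text{for }|z|=1,\ R\in\{R_g,R_x\}.
\]
If $|s|\le\lambda/2$, the definition of $\tau$ gives $\|R\|\le2/\lambda$ and
$\|sR\|\le1$. Since $\sqrt\chi\le\sqrt2\,\tau$, the left side is
$\lesssim\tau/\delta$. If $|s|\ge\lambda/2$, then
$|M|=b|H_b|/|s|\le\min\{1,4b/\lambda\}$. Lemma~\ref{lem:res} gives
$\|R\|\lesssim\chi/\delta$ and $\|sR\|\le1+\sqrt{8\chi}$. So the left side is
$\lesssim(\chi/\delta)\min\{1,b\tau/\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
For the model recursion, Lemma~\ref{lem:detune} shows that the quantity $S$ in
Lemma~\ref{lem:comp} satisfies $S\lesssim a+\alpha\Lambda N\delta/\sqrt\chi$. That
lemma gives $\tn{E_x}\le2S/\delta$ and
$\tn{sX}\le\tn{sY_x}+8\gamma\tn{E_x}\lesssim S$. Using \eqref{eq:GX},
$\|2\gamma AR_x\|\le\sqrt{8\chi}$ and $1\lesssim\sqrt\chi\lesssim\tau$, we get
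\begin{equation}\label{eq:model}
\tn{X_\perp}+\tn{sX}/\delta\lesssim\alpha\Lambda N+a/\lambda .
\end{equation}

For the tracker,
\[
sY_g=sg-z\gamma AR_g(s+\lambda z)V_\perp-zs\gamma AR_gE_{g\perp}.
\]
By Lemma~\ref{lem:res}, the last two terms have norms at most $12\gamma\tn V$ and
$8\gamma\tn{E_g}$. The sequence $sg$ is an impulse of size $G_0$ at $t=0$, plus a
sequence of norm at most $L\tn{sX}+2\sigma$. The second relation in \eqref{eq:loop} and
Minkowski's inequality give
\[
(\EE\|E_g^t\|^2)^{1/2}\le\sum_{j\le t}\eta^{t-j+1}(\EE\|(sY_g)^j\|^2)^{1/2}.
\]
The kernel has sum, and sum of squares, at most $1/\delta$. Thus
\[
\tn{E_g}\le\frac{G_0}{\sqrt{\delta T}}
+\frac1\delta\big(L\tn{sX}+2\sigma+12\gamma\tn V+8\gamma\tn{E_g}\big).
\]
The last term can be absorbed, since $8\gamma/\delta=\frac14$. Bounding $V$ by
Lemma~\ref{lem:grad} and using \eqref{eq:model}, we obtain
\[
N\lesssim\alpha L\Lambda N+La/\lambda+G_0/\sqrt{\lambda T}+\sigma/\delta .
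\]
For small $c_0$, the first term on the right can be absorbed as well. Substitute the
result into \eqref{eq:model}, and use \eqref{eq:a} and $1/\lambda\lesssim\Lambda$:
\[
L\tn{X_\perp}\lesssim\alpha L\Lambda\big(\tn h+G_0\sqrt{\Lambda/T}+\sigma/\delta\big).
\]
Lemma~\ref{lem:descent} now applies with
$\varepsilon^2\lesssim G_0^2/(\alpha LT)+(\alpha L\Lambda\sigma/\delta)^2$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We may assume $\cC<\infty$. Then the gradients and consensus errors are square summable
on every problem.

\emph{Small steps are slow.} Let $f_i(x)=\frac L2(x-1)^2$ for all $i$, and put
$q=\alpha Lb$ with $b=1-\beta$. The sequence $1-\bar x^t$ has generating function
$(1-\beta z)/(1-(1+\beta-q)z+\beta z^2)$. Square summability forces $q<2+2\beta$. The
standard variance formula for a second-order recursion gives
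\[
\sum_t(1-\bar x^t)^2=\frac{(1+\beta)b^2+2\beta q}{bq(2+2\beta-q)}
\ge\frac1{2\alpha L}+\frac{\beta}{2b}.
\]
The sum is also at least one, and $\Delta_0=3L/2$. Hence
\begin{equation}\label{eq:slow}
\cC\gtrsim1/(\alpha L)+1/b .
\end{equation}

\emph{Two stability conditions.} Identify $\RR^2$ with $\mathbb C$, and put
$\theta=2\pi/n$ and $\zeta=1/z$. On the mode $(e^{\ii p\theta j})_j$, the operator $A$
acts as $a_p=(1-e^{\ii p\theta})/2$. On this mode, \eqref{eq:dashco} reads
$X=-\alpha T_pg$, where
\[
T_p=\frac{b\zeta}{\zeta-\beta}\cdot
\frac{\lambda_x\lambda_g(\zeta-1)}{(\zeta-\lambda_x)(\zeta-\lambda_g)},\qquad
\lambda_x=1-\gamma_xa_p,\quad\lambda_g=1-\gamma_ga_p .
\]
Fix $0<u\le\alpha L$. First take quadratics with
$\nabla f_j(x)=(u/\alpha)x+e^{\ii p\theta j}$, where $p\in\{1,2\}$. The iterates stay in
mode $p$, with amplitude $-\alpha T_p/(s(1+uT_p))$.

Next take
$f_j(x)=\frac{u}{2\alpha}\re(e^{\ii\theta j}x^2)+\re(e^{-\ii\theta j}x)$. Then $f=0$ and
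$\nabla f_j(x)=(u/\alpha)e^{-\ii\theta j}x^*+e^{\ii\theta j}$, where $*$ denotes complex
conjugation. The iterates have the form
$x_j^t=y_1^te^{\ii\theta j}+(y_2^t)^*e^{-2\ii\theta j}$, with
\[
y_1=-T_1(uy_2+\alpha/s),\qquad y_2=-uT_2y_1.
\]
So $y_1=-\alpha T_1/(s(1-u^2T_1T_2))$. Both problems satisfy Assumption~\ref{as:f}.
A square-summable amplitude has no pole in $|\zeta|\ge1$. In particular,
\begin{equation}\label{eq:stable}
1+uT_2\ \text{ and }\ 1-u^2T_1T_2\ \text{ have no zero in }|\zeta|>1 .
\end{equation}

\emph{Part (i).} Use the first problem with $p=1$ and $u=\alpha L$. For $\beta=0$ the
amplitude is $-\alpha\lambda_x\lambda_g\zeta/\varphi(\zeta)$, where
\[
\varphi(\zeta)=(\zeta-\lambda_x)(\zeta-\lambda_g)+u\lambda_x\lambda_g(\zeta-1).
\]
Both roots $\zeta_l$ of $\varphi$ must lie in the open unit disk. Hence
$\varphi'(1)/\varphi(1)=\sum_l(1-\zeta_l)^{-1}$ has positive real part. Since
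$1/a_1=1+\ii\cot(\pi/n)$, this means
\[
0<\gamma_x\gamma_g\re\frac{\varphi'(1)}{\varphi(1)}
=\gamma_x+\gamma_g+u\big[(1-\gamma_x)(1-\gamma_g)-\cot^2(\pi/n)\big].
\]
Thus $\alpha L<2/(\cot^2(\pi/n)-1)$, and \eqref{eq:slow} gives $\cC\gtrsim n^2$.

\emph{Part (ii).} Suppose that $\cC=o(n^{3/2})$ along a sequence of rings and
parameters. By \eqref{eq:slow}, $n\to\infty$. Write $\gamma=\gamma_g$ and
$M_0=b/(b+\ii\gamma\theta)$. After passing to a subsequence, we have
$M_0/|M_0|\to e^{-\ii\psi}$ with $\psi\in[0,\pi/2]$. Choose
\[
u=10\gamma\theta^2/|M_0|\le10\theta^2(1+\theta/b).
\]
By \eqref{eq:slow}, $u=o(n^{-3/2})$ and $\alpha Ln^{3/2}\to\infty$, so eventually
$u\le\alpha L$.

Substitute $\zeta=1+\ii\gamma\theta+\gamma\theta^2y$ and use
$a_p=-\ii p\theta/2+p^2\theta^2/4+O(\theta^3)$. Locally uniformly in $\re y>0$,
\[
uT_1\to\frac{20e^{-\ii\psi}}{y+\frac12},\qquad uT_2\to-\frac{10e^{-\ii\psi}}{y+1}.
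\]
If $\psi\le\pi/4$, the limit of $1+uT_2$ vanishes at $y=10e^{-\ii\psi}-1$, which has
positive real part. If $\psi\ge\pi/4$, put $y_0=\ii\sqrt{200}\,e^{-\ii\psi}$, so that
$\re y_0\ge10$. The limit of $1-u^2T_1T_2$ vanishes when
$(y+\frac34)^2=y_0^2+\frac1{16}$, and one solution has $\re y\ge9$. In either case,
Hurwitz's theorem gives a zero with $\re\zeta>1$ for large $n$. This contradicts
\eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We combine the splitting of a chain function in~\cite{lu} with the random erasures
in~\cite{huang}. Arrange the agents in $\ell$ equal blocks. Let $W$ be the Kronecker
product of the directed ring on $\ell$ nodes and the averaging matrix of a block. Then
$\tau=1/\sin(\pi/\ell)\asymp\ell$. In each iteration, one common coin makes $\cQ$ the
identity with probability $p=1-\eta^2\le2\delta$, and zero otherwise. This compressor
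satisfies Assumption~\ref{as:Q}.

We use the function $F=\sum_{j=1}^N\phi_j$ on $\RR^N$ from~\cite{carmon}; see also
\cite[Lemma 2]{arjevani}. It has the following properties.
\begin{enumerate}
\item[(a)] $\phi_1$ depends only on $x_1$. For $j\ge2$, $\phi_j$ depends only on
$(x_{j-1},x_j)$, and $\nabla\phi_j(x)=0$ when $x_{j-1}=0$.
\item[(b)] The first and second derivatives of each $\phi_j$ are bounded by an absolute
constant.
\item[(c)] $F(0)-\inf F\le12N$, and $\|\nabla F(x)\|\ge1$ when $x_N=0$.
\end{enumerate}
Give every agent in the first quarter of the ring the loss
$(4Lr^2/C)\sum_{j\text{ odd}}\phi_j(x/r)$. Give the third quarter the corresponding sum
over even $j$, and give all other agents the zero loss. For a large absolute constant
$C$, these losses are $L$-smooth, and $f(x)=(Lr^2/C)F(x/r)$. By (a) and (b),
$G_0\lesssim Lr$, so $\Delta_0\lesssim Lr^2N$. Take $N=\lfloor8pT/\ell\rfloor+2$, and
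choose $r^2\asymp D/(LN)$ so that $\Delta_0\le D$.

By (a), coordinate $j\ge2$ first becomes nonzero in the quarter that owns $\phi_j$. This
can happen only after coordinate $j-1$ has arrived from the opposite quarter, which
takes at least $\ell/4$ successful iterations. Reaching coordinate $N$ therefore
requires more than $2pT$ successes. By Markov's inequality, this has probability at most
$\frac12$. Then (c) gives $\cE_T\gtrsim L^2r^2\asymp LD/N$. Finally,
$N\lesssim\delta T/\tau$ because $T\ge\tau/\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:each}]
Taking cyclic permutations for $W'$ gives $|p|\le1$ at all roots of unity, and hence on
the closed disk. Bernstein's inequality gives $|p'|\le m$ there. So the polynomial
$q(z)=(1-p(z))/(1-z)$ is bounded by $m$ on the disk. Since $P$ is a contraction, von
Neumann's inequality gives $\|q(P)\|\le m$. Choose a unit vector $v\in\cV$ with
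$\|Av\|=1/\tau$. Then $\|v-p(P)v\|=\|q(P)Av\|\le m/\tau$, which proves the claim.
\end{proof}

\end{document}
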